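\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\def\cC{\mathcal C}
\def\cK{\mathcal K}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\clco}{\operatorname{cl\,co}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sdw}{\operatorname{sdw}}

\title{Exact Separation of Co-Radiant Sets via Radial Quotients, Sharp Constants and Optimal Renormings}
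\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial proved that, under regularity and the strict separation property (SSP), a Bishop--Phelps type function separates a co-radiant set from the complement of a sufficiently small multiple of another one. We replace this sufficient condition by a necessary and sufficient one, valid without regularity in every real normed space. We also determine the optimal scale of the separation for each prescribed length of the parameter interval. For regular sets, our formula gives an explicit lower bound for the scale. In each normed space, the best constant in this bound is the Lipschitz constant of the radial projection onto the unit ball. Finally, we remove the SSP by allowing an equivalent norm. We characterize the pairs that can then be separated, compute their optimal scale, and give a sharp bound for the required distortion of the norm.
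\end{abstract}

\section{Introduction}

Co-radiant sets describe the improvements that are regarded as significant when a vector optimization problem is solved approximately. Guti\'errez, Jim\'enez and Novo \cite{GJN} used them to treat several notions of \(\varepsilon\)-efficiency simultaneously, the precision being encoded by the multiples \(\cK(\eta)=\eta\cK\) of one set. Scalarizing these notions leads to a separation problem. Given co-radiant sets \(\cC\) and \(\cK\), one wants to place a set
\[
\{x:\ f(x)-\alpha\|x\|\ge\lambda\}
\]
between \(\cC\) and \(\cK(\eta)\), for all \(\alpha\) in an interval \((\alpha_1,\alpha_2)\). The scale \(\eta\) measures the precision retained by the scalarization, and the width \(\alpha_2-\alpha_1\) measures its stability.

Sayadi-bander et al.\ \cite{SPKB} studied the separation of co-radiant sets in finite dimension. In normed spaces, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM25} treated sets admitting a norm-base, by means of the strict separation property (SSP) for cones of \cite{GMP}; see \cite{GKT,GGMT} for related cone separation theorems. The closest predecessor of the present work is their result \cite[Theorem~6.1]{GM26}, in which the norm-base is replaced by a condition called regularity. That theorem is a sufficient condition, and it does not identify the attainable scales or widths. Their later paper \cite{GMfine} uses other families of functions, and finite maxima of them, to separate points and compact sets from closed radiant sets.

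In this paper we improve \cite[Theorem~6.1]{GM26} in three ways.

First, we solve the separation problem exactly. We associate with \((\cC,\cK)\) a radial quotient \(\Theta_\varepsilon(\cC,\cK)\), which compares the radial depths of two finite families of vectors having almost the same sum. For sets at positive distance from the origin, Theorem~\ref{thm:main} states that separation with width \(\varepsilon\) and scale \(\eta\) is possible if and only if
\[
\eta\le\Theta_\varepsilon(\cC,\cK).
\]
No regularity, convexity, closedness or intersection hypothesis is made. We also characterize the mere existence of a separation by an asymptotic form of the SSP.

Second, we obtain the sharp quantitative form of the regular separation theorem. Regularity is equivalent to the existence of a convex modulus \(\omega\) bounding the radial depth from below. If \(\sigma\) is the distance occurring in the SSP, Theorem~\ref{thm:regular} shows that the optimal scale is at least
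\[
\dist(0_X,\cC)\,\omega\bigl(\sigma/k(X)\bigr),
\]
where \(k(X)\in[1,2]\) is the Lipschitz constant of the radial projection, studied in \cite{dFK,Thele}. There is no normed space in which \(k(X)\) can be replaced by a smaller constant.

Third, we deal with pairs that fail the SSP. This happens already for the Pareto cone of Euclidean \(\R^3\) and its small dilations. For cones, a classical remedy is Petschke's representation of a cone with a closed bounded base as a Bishop--Phelps cone for an equivalent norm \cite{Petschke}; see also \cite{GMHenig} for the interpolation of Bishop--Phelps cones between a cone and its dilations. For co-radiant sets, the new norm must respect the radial thresholds as well as the directions. Theorem~\ref{thm:renorming} determines when such a norm exists, which scales it can achieve, and how much distortion is needed in the worst case.

Section~2 contains the notation and the statement of the theorem to be improved. Section~3 introduces radial moduli. The exact separation theorem is proved in Section~4, the sharp estimates in Section~5, and the renorming theorem in Section~6. Section~7 records the resulting error bounds.

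\section{Preliminaries}

Let \(X\neq\{0_X\}\) be a real normed space with dual \(X^*\). The symbols \(B_X\), \(B_X^\circ\) and \(S_X\) stand for its closed unit ball, open unit ball and unit sphere. For \(A\subset X\), put \(\cone(A):=\{ta:t\ge0,\ a\in A\}\) and \(\sdw(A):=\{ta:t\ge1,\ a\in A\}\). We write \(t_+:=\max\{t,0\}\). The supremum of an empty set of positive numbers is \(0\).

By the Hahn--Banach theorem, if two nonempty convex sets \(A,B\) are at distance \(\sigma>0\), then some \(f\in S_{X^*}\) satisfies
\begin{equation}\label{eq:HB}
\inf_A f\ge\sup_B f+\sigma.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:normalize}
\bigl\|x/\|x\|-w\bigr\|\le2\|x-w\|\qquad(x\ne0_X,\ w\in S_X).
\end{equation}

\subsection*{Co-radiant Sets and the SSP}

A set \(\cK\) is co-radiant if \(t\cK\subset\cK\) for all \(t\ge1\). As in \cite{GM26}, all co-radiant sets are nonempty and omit \(0_X\). Set
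\[
\cK(\eta):=\eta\cK,\qquad d_\cK:=\dist(0_X,\cK),\qquad S_\cK:=\cone(\cK)\cap S_X.
\]
The radial depth of \cite{GM26}, also known as the Minkowski cogauge \cite{Zaffaroni}, is
\[
\delta_\cK(y):=\sup\{\eta>0:y\in\cK(\eta)\}\in[0,+\infty].
\]
It is positively homogeneous, and it is positive exactly on \(\cone(\cK)\setminus\{0_X\}\). On \(S_X\) it is the reciprocal of the radial profile \(\rho_\cK(v):=\inf\{t>0:tv\in\cK\}\). Moreover, \(\delta_\cK\ge1\) on \(\cK\) and \(\delta_\cK\le1\) on \(X\setminus\cK\). If \(d_\cK>0\), then \(\delta_\cK\le\|\cdot\|/d_\cK\).

For co-radiant sets \(\cC\) and \(\cK\), define
\[
\sigma(\cC,\cK):=\dist\Bigl(\co S_\cC,\ \co\bigl((\bd\cone(\cK)\cap S_X)\cup\{0_X\}\bigr)\Bigr).
\]
The SSP for \((\cone(\cC),\cone(\cK))\) is the condition \(\sigma(\cC,\cK)>0\).

Let \(H:=\cone(\cK)\). For \(\varepsilon>0\), the subcone \(H^{-\varepsilon}\) is obtained by deleting from \(H\) the nonzero points of \(\cone((\bd H\cap S_X)+\varepsilon B_X^\circ)\). The set \(\cK\) is \emph{regular} \cite{GM26} if each nonempty set \(\cK\cap H^{-\varepsilon}\) has a norm-base. This means that, for every \(\varepsilon>0\), there is \(R>0\) with
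\begin{equation}\label{eq:regular}
Rv\in\cK\qquad\forall v\in H^{-\varepsilon}\cap S_X.
\end{equation}

\subsection*{Separators}

The following result is our point of comparison. It is not used in the proofs.

\begin{theorem}[{\cite[Theorem 6.1]{GM26}}]\label{thm:source}
Let \(\cC,\cK\) be co-radiant. Suppose that \(d_\cC d_\cK>0\), \(\cK\) is regular, \(\clco(\cC)\cap\intt\cK\ne\varnothing\), and \(\sigma(\cC,\cK)>0\). Then there are \(f\in S_{X^*}\), \(0<\alpha_1<\alpha_2<1\) and \(\eta_0>0\) for which the functions \(p_\alpha:=f-\alpha\|\cdot\|\) satisfy:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\lambda:=\inf\{p_\alpha(y):y\in\cC,\ \alpha\in(\alpha_1,\alpha_2)\}>0\);
\item \(p_\alpha(y')<\eta\lambda/\eta_0<\lambda<p_\alpha(y)\) whenever \(\eta\in(0,\eta_0)\), \(\alpha\in(\alpha_1,\alpha_2)\), \(y'\notin\intt\cK(\eta)\) and \(y\in\clco(\cC)\).
\end{enumerate}
\end{theorem}

We keep the notation \(p_\alpha\), and give a name to this type of separation.

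\begin{definition}
Let \(f\in S_{X^*}\), \(0\le\alpha_1<\alpha_2<1\) and \(\lambda,\eta_0>0\). The quadruple \((f,\alpha_1,\alpha_2,\lambda)\) is a \emph{separator} for \((\cC,\cK)\), of \emph{width} \(\alpha_2-\alpha_1\) and \emph{scale} \(\eta_0\), if
\begin{equation}\label{eq:sep}
p_{\alpha_2}\ge\lambda\ \text{ on }\cC,\qquad p_{\alpha_1}\le\lambda/\eta_0\ \text{ on }X\setminus\cK.
\end{equation}
The \emph{optimal scale} \(\eta_*(\cC,\cK)\) is the supremum of the scales of all separators.
\end{definition}

Increasing \(\alpha_1\) preserves \eqref{eq:sep}. Hence the width can always be reduced, and one can arrange that \(\alpha_1>0\), without changing the scale.

\begin{lemma}\label{lem:sep}
Let \(f\in S_{X^*}\), \(0\le\alpha_1<\alpha_2<1\) and \(\eta_0>0\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assertions \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:source} hold if and only if \eqref{eq:sep} holds for some \(\lambda>0\).
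\item For \(\lambda>0\), condition \eqref{eq:sep} is equivalent to
\begin{equation}\label{eq:hom}
p_{\alpha_2}\ge\lambda\delta_\cC\ \text{ on }\cone(\cC),\qquad
p_{\alpha_1}\le(\lambda/\eta_0)\,\delta_\cK\ \text{ on }X.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number in (a) is \(\inf_\cC p_{\alpha_2}\). Assume (a) and (b). For \(z\notin\cK\), apply (b) to \(y'=\eta z\) and let \(\alpha\downarrow\alpha_1\). This gives \eqref{eq:sep}.

Conversely, \eqref{eq:sep} remains true when \(\lambda\) is increased to \(\inf_\cC p_{\alpha_2}\). By concavity and continuity, \(p_{\alpha_2}\ge\lambda\) on \(\clco(\cC)\), so this set omits \(0_X\). By homogeneity and continuity, \(p_{\alpha_1}\le\eta\lambda/\eta_0\) on \(\cl(X\setminus\cK(\eta))=X\setminus\intt\cK(\eta)\). Since \(p_{\alpha_2}<p_\alpha<p_{\alpha_1}\) away from the origin and \(p_\alpha(0_X)=0\), assertion (b) follows.

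(ii) Assume \eqref{eq:sep}. If \(x\in\cC(s)\), then \(p_{\alpha_2}(x)\ge s\lambda\). If \(s>\delta_\cK(y)\), then \(y/s\notin\cK\), so \(p_{\alpha_1}(y)\le s\lambda/\eta_0\). Optimizing over \(s\) gives \eqref{eq:hom}. The converse holds because \(\delta_\cC\ge1\) on \(\cC\) and \(\delta_\cK\le1\) outside \(\cK\).
\end{proof}

\section{Radial Moduli and Regularity}

In this section we express regularity by a single inequality. For a co-radiant set \(\cK\), put
\[
Z_\cK:=(X\setminus\cone(\cK))\cup\{0_X\},\qquad \Delta_\cK(v):=\dist(v,Z_\cK).
\]
Note that \(0\le\Delta_\cK\le1\) on \(S_X\).

\begin{definition}
A \emph{modulus} is a convex function \(\omega:\Rp\to\Rp\) that vanishes exactly at \(0\). It is a \emph{radial modulus} of \(\cK\) if
\[
\delta_\cK(v)\ge\omega(\Delta_\cK(v))\qquad\forall v\in S_X.
\]
\end{definition}

Every modulus is continuous and strictly increasing.

\begin{proposition}\label{prop:modulus}
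A co-radiant set is regular if and only if it has a radial modulus.
\end{proposition}

\begin{proof}
Write \(H:=\cone(\cK)\). Assume that \(\cK\) is regular. For \(t>0\), set
\[
m(t):=\inf\bigl(\{1\}\cup\{\delta_\cK(v):v\in S_X,\ \Delta_\cK(v)\ge t\}\bigr).
\]
Let \(v\in S_X\) satisfy \(\Delta_\cK(v)\ge t\). Then \(v\in H\). If \(v\notin H^{-t/2}\), then \(v=(w+b)/\|w+b\|\) with \(w\in\bd H\cap S_X\) and \(\|b\|<t/2\). By \eqref{eq:normalize}, \(\|v-w\|<t\), which is impossible because \(w\in\cl Z_\cK\). Thus \(v\in H^{-t/2}\), and \eqref{eq:regular} gives \(m(t)>0\). Since \(m\) is nondecreasing, \(\omega(t):=\int_0^tm(s)\,ds\) is a modulus with \(\omega\le m\) on \((0,1]\). Hence it is a radial modulus of \(\cK\).

Conversely, let \(\omega\) be a radial modulus, let \(v\in H^{-\varepsilon}\cap S_X\), and put \(t:=\min\{1,\varepsilon/2\}\). Suppose that \(\|v-z\|<t\) for some \(z\in Z_\cK\). Then \(z\notin H\), and the segment \([v,z]\) meets \(\bd H\) at a point \(z'\neq0_X\). By \eqref{eq:normalize}, the point \(z'/\|z'\|\in\bd H\cap S_X\) is at distance less than \(\varepsilon\) from \(v\), a contradiction. Therefore \(\delta_\cK(v)\ge\omega(t)\), and \eqref{eq:regular} holds for any \(R>1/\omega(t)\).
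\end{proof}

\noindent For convex sets, regularity is automatic and the modulus can be taken linear.

\begin{proposition}\label{prop:convex}
Every convex co-radiant set \(\cK\) is regular. If \(d_\cK>0\), then \(\omega(t)=t/d_\cK\) is a radial modulus of \(\cK\).
\end{proposition}

\begin{proof}
For \(a,a'\in\cK\) and \(s\ge0\), the point \(a+sa'\) is \(1+s\) times a convex combination of \(a\) and \(a'\). Hence \(\cK+\cone(\cK)\subset\cK\).

Fix \(a\in\cK\) and \(v\in S_X\). If \(0<s<\Delta_\cK(v)/\|a\|\), then \(v-sa\in\cone(\cK)\), and so \(v/s=a+(v-sa)/s\in\cK\). Thus \(\delta_\cK(v)\ge\Delta_\cK(v)/\|a\|\). Proposition~\ref{prop:modulus} gives regularity. The last assertion follows by letting \(\|a\|\to d_\cK\).
\end{proof}

\section{An Exact Separation Theorem for Co-Radiant Sets}

We now determine the attainable widths and scales. No regularity is assumed in this section.

\subsection{The Radial Quotient}

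\begin{definition}
Let \(\cC,\cK\) be co-radiant, with \(d_\cC>0\), and let \(\varepsilon>0\). Two finite families \((x_i)\subset\cone(\cC)\setminus\{0_X\}\) and \((y_j)\subset X\) are \emph{\(\varepsilon\)-balanced} if
\[
\sum_j\|y_j\|\le\sum_i\|x_i\|=1,\qquad \Bigl\|\sum_ix_i-\sum_jy_j\Bigr\|\le\varepsilon.
\]
The \emph{radial quotient} of the pair is
\[
\Theta_\varepsilon(\cC,\cK):=\inf\left\{\frac{\sum_j\delta_\cK(y_j)}{\sum_i\delta_\cC(x_i)}:\ (x_i),(y_j)\text{ are \(\varepsilon\)-balanced}\right\}\in[0,+\infty].
\]
\end{definition}

The denominators belong to \((0,1/d_\cC]\). Geometrically, we compare two polygonal paths from the origin with almost the same endpoint. The first follows directions of \(\cC\), and the second is no longer than the first.

\begin{theorem}[Exact co-radiant separation theorem]\label{thm:main}
Let \(\cC,\cK\subset X\) be co-radiant, with \(d_\cC>0\), and let \(\varepsilon,\eta>0\).
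\begin{enumerate}[label=\textup{(\roman*)}]
\item If there is a separator of width \(\varepsilon\) and scale \(\eta\), then \(\eta\le\Theta_\varepsilon(\cC,\cK)\).
\item If \(\eta\le\Theta_\varepsilon(\cC,\cK)\), then there is a separator of width \(\varepsilon'\) and scale \(\eta\) for every \(\varepsilon'\in(0,\varepsilon)\). If \(d_\cK>0\), this also holds for \(\varepsilon'=\varepsilon\).
\end{enumerate}
Consequently,
\[
\eta_*(\cC,\cK)=\lim_{\varepsilon\downarrow0}\Theta_\varepsilon(\cC,\cK).
\]
\end{theorem}

\begin{proof}
(i) Let \((f,\alpha_1,\alpha_2,\lambda)\) be such a separator, and let \((x_i),(y_j)\) be \(\varepsilon\)-balanced. By \eqref{eq:hom} and \(\alpha_2-\varepsilon=\alpha_1\ge0\),
\[
\begin{aligned}
\lambda\sum_i\delta_\cC(x_i)
&\le f\Bigl(\sum_ix_i\Bigr)-\alpha_2
\le f\Bigl(\sum_jy_j\Bigr)-\alpha_1\\
&\le\sum_jp_{\alpha_1}(y_j)
\le\frac\lambda\eta\sum_j\delta_\cK(y_j).
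\end{aligned}
\]

(ii) As in Lagrangian duality, we separate two convex subsets of \(X\times\R\):
\[
\begin{aligned}
U&:=\co\{(u,\eta\delta_\cC(u)):u\in S_\cC\}+\bigl(\varepsilon B_X^\circ\times(-\infty,0)\bigr),\\
V&:=\co\{(z,s)\in B_X\times\R:\ s\ge\delta_\cK(z)\}.
\end{aligned}
\]
The set \(U\) is open. Suppose that \(U\cap V\ne\varnothing\). Then there are convex combinations with positive coefficients \(\mu_i\) and \(\nu_j\) such that
\[
\Bigl\|\sum_i\mu_iu_i-\sum_j\nu_jz_j\Bigr\|<\varepsilon,\qquad
\sum_j\nu_j\delta_\cK(z_j)<\eta\sum_i\mu_i\delta_\cC(u_i),
\]
where \(u_i\in S_\cC\) and \(z_j\in B_X\). The families \((\mu_iu_i)\) and \((\nu_jz_j)\) are \(\varepsilon\)-balanced, and their quotient is less than \(\eta\). This contradicts the hypothesis.

By the Hahn--Banach theorem, there are \(f\in X^*\) and \(r,\alpha\in\R\) such that
\[
f(z)-rs\le\alpha<f(x)-rt\qquad\forall(z,s)\in V,\quad\forall(x,t)\in U.
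\]
Since \(\{0_X\}\times\Rp\subset V\), we have \(\alpha\ge0\) and \(r\ge0\). For \(u\in S_\cC\), the point \((u,0)\) belongs to \(U\), so \(f(u)>\alpha\ge0\). Thus \(f\ne0\), and we may normalize \((f,r,\alpha)\) so that \(f\in S_{X^*}\). Taking the infimum over the second summand of \(U\), and using the generators of \(V\), we obtain
\begin{align}
f(u)-(\alpha+\varepsilon)&\ge r\eta\,\delta_\cC(u)&&\text{for }u\in S_\cC,\label{eq:m1}\\
f(v)-\alpha&\le r\,\delta_\cK(v)&&\text{for }v\in S_X\text{ with }\delta_\cK(v)<+\infty.\label{eq:m2}
\end{align}

Suppose that \(r>0\). Then \eqref{eq:m1} gives \(\alpha+\varepsilon<1\), and \eqref{eq:m2} holds on all of \(S_X\). By homogeneity and Lemma~\ref{lem:sep}(ii), \((f,\alpha,\alpha+\varepsilon,r\eta)\) is a separator of scale \(\eta\). Every smaller width is then attainable as well.

Suppose that \(r=0\). Then \(f(v)\le\alpha\le1-\varepsilon\) for every \(v\in S_X\) with \(\delta_\cK(v)<+\infty\). If \(d_\cK>0\), this applies to all \(v\in S_X\) and contradicts \(f\in S_{X^*}\). So this case occurs only when \(d_\cK=0\). As \(\delta_\cK\) is finite outside \(\cK\), we have \(p_\alpha\le0\) on \(X\setminus\cK\). By \eqref{eq:m1}, \(p_{\alpha+\varepsilon'}\ge(\varepsilon-\varepsilon')d_\cC\) on \(\cC\). Hence \((f,\alpha,\alpha+\varepsilon',(\varepsilon-\varepsilon')d_\cC)\) is a separator of every scale.

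The final formula follows from (i) and (ii), because \(\Theta_\varepsilon\) is nonincreasing in \(\varepsilon\).
\end{proof}

\subsection{The Asymptotic SSP}

If the scale is not prescribed, only the behavior of \(\cK\) at infinity matters. For \(R>0\), set
\[
T_R:=\{v\in S_X:Rv\notin\cK\},\qquad
\sigma_R:=\dist\bigl(\co S_\cC,\ \co(T_R\cup\{0_X\})\bigr).
\]
The sets \(T_R\) decrease as \(R\) grows. Put
\[
\sigma_\infty(\cC,\cK):=\lim_{R\to\infty}\sigma_R,\qquad T_\infty:=\bigcap_{R>0}\cl T_R.
\]
The sufficiency part of the next result is close to the use of subsets with a norm-base in \cite{GM25,GM26}.

\begin{proposition}\label{prop:asymptotic}
A pair \((\cC,\cK)\) of co-radiant sets has a separator if and only if \(d_\cC>0\) and \(\sigma_\infty(\cC,\cK)>0\). In that case, \(\sigma_\infty(\cC,\cK)\) is the supremum of the attainable widths. If \(\dim X<\infty\), then
\[
\sigma_\infty(\cC,\cK)=\dist\bigl(\co S_\cC,\ \co(T_\infty\cup\{0_X\})\bigr).
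\]
\end{proposition}

\begin{proof}
A separator of scale \(\eta\) gives \(d_\cC\ge\lambda\), \(f\ge\alpha_2\) on \(S_\cC\), and \(f\le\alpha_1+\lambda/(\eta R)\) on \(T_R\cup\{0_X\}\). Hence \(\sigma_\infty\ge\alpha_2-\alpha_1\).

Conversely, let \(d_\cC>0\) and \(0<\varepsilon<\sigma_R\). By \eqref{eq:HB}, there are \(f\in S_{X^*}\) and \(\alpha\ge0\) with \(f\le\alpha\) on \(T_R\) and \(f\ge\alpha+\sigma_R\) on \(S_\cC\). Thus \(\alpha+\varepsilon<1\) and \(p_{\alpha+\varepsilon}\ge(\sigma_R-\varepsilon)d_\cC\) on \(\cC\). Let \(z\notin\cK\). If \(\|z\|\ge R\), then \(z/\|z\|\in T_R\) and \(p_\alpha(z)\le0\). Otherwise \(p_\alpha(z)\le R\). We obtain a separator of width \(\varepsilon\) and scale \((\sigma_R-\varepsilon)d_\cC/R\).

In finite dimension, compactness shows that, for each \(\tau>0\),
\(T_\infty\subset\cl T_R\subset T_\infty+\tau B_X^\circ\)
for all large \(R\). This proves the last formula.
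\end{proof}

\begin{remark}\label{rem:necessary}
The existence of a separator implies the SSP. Indeed, by \eqref{eq:hom}, the open set \(\{p_{\alpha_1}>0\}\) lies in \(\cone(\cK)\). Hence \(f\le\alpha_1\) on \(\bd\cone(\cK)\cap S_X\), while \(f\ge\alpha_2\) on \(S_\cC\).
\end{remark}

\noindent Regularity, on the other hand, is not necessary, although it cannot simply be deleted from Theorem~\ref{thm:source}.

\begin{example}
In Euclidean \(\R^2\), let
\[
\cK:=\{y\in\Rp^2:|y_1-y_2|\ge1\}\cup\sdw\{(1,1)\},
\]
and let \(\cC_1:=\sdw\{(3,1)\}\) and \(\cC_2:=\sdw\{(3,1),(1,3)\}\). Both pairs \((\cC_i,\cK)\) satisfy all hypotheses of Theorem~\ref{thm:source} except regularity. The first has a separator, and the second has none.
\end{example}

\begin{proof}
Here \(\cone(\cK)=\Rp^2\), \(d_\cK=1\) and \((3,1)\in\intt\cK\). The functional \(y_1+y_2\) gives the SSP, since \(4/\sqrt{10}>1\). Put \(e:=(1,1)/\sqrt2\). For \(v\in S_\cK\setminus\{e\}\), we have \(\delta_\cK(v)=|v_1-v_2|\). This tends to \(0\) as \(v\to e\), so \(\cK\) has no radial modulus. Moreover,
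\(T_\infty=(S_X\setminus\intt\Rp^2)\cup\{e\}\).

The vector \(u:=(3,1)/\sqrt{10}\) is not in this compact set, so \(\max_{v\in T_\infty}\langle u,v\rangle<1\). Hence \(\sigma_\infty(\cC_1,\cK)>0\). The midpoint of the two points of \(S_{\cC_2}\) is \((2/\sqrt5)e\in[0_X,e]\). Hence \(\sigma_\infty(\cC_2,\cK)=0\).
\end{proof}

\section{Sharp Estimates for Regular Co-Radiant Sets}

We next estimate the radial quotient in the setting of Theorem~\ref{thm:source}. Let \(k(X)\) be the Lipschitz constant of the radial projection
\[
\pi:X\to B_X,\qquad \pi(x):=\frac{x}{\max\{1,\|x\|\}}.
\]
One has \(1\le k(X)\le2\). For \(\dim X\ge3\), the equality \(k(X)=1\) characterizes inner product spaces \cite{dFK}. A Banach space satisfies \(k(X)<2\) if and only if it is uniformly nonsquare \cite{Thele}.

\subsection{A Lower Bound for the Scale}

\begin{theorem}\label{thm:regular}
Let \(\cC,\cK\) be co-radiant sets such that
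\[
d_\cC>0,\qquad \clco(\cC)\cap\cone(\cK)\neq\varnothing,\qquad \sigma:=\sigma(\cC,\cK)>0.
\]
If \(\omega\) is a radial modulus of \(\cK\), then
\begin{equation}\label{eq:bound}
\Theta_\varepsilon(\cC,\cK)\ge d_\cC\,\omega\left(\frac{\sigma-\varepsilon}{\min\{k(X),2-\sigma\}}\right)\qquad(0<\varepsilon<\sigma).
\end{equation}
In particular, every width in \((0,\sigma)\) is attainable, and
\begin{equation}\label{eq:bound0}
\eta_*(\cC,\cK)\ge d_\cC\,\omega\bigl(\sigma/k(X)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put \(H:=\cone(\cK)\) and \(\kappa:=\min\{k(X),2-\sigma\}\). By \eqref{eq:HB}, there are \(f\in S_{X^*}\) and \(\alpha\ge0\) with \(f\le\alpha\) on \(\bd H\cap S_X\) and \(f\ge\alpha+\sigma\) on \(S_\cC\). In particular, \(\alpha\le1-\sigma\).

We begin with a connectedness argument, as in \cite{GMP,GM25}. The convex set \(W:=\{p_\alpha>0\}\) does not meet \(\bd H\). It meets \(H\), because \(p_\alpha\ge\sigma d_\cC\) on \(\clco(\cC)\). Hence \(W\subset H\), and \(p_\alpha\le0\) on \(Z_\cK\).

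Let \(v\in S_X\) and \(z\in Z_\cK\). Since \(\pi(z)\in Z_\cK\cap B_X\), we have \(f(\pi(z))\le\alpha\). Therefore
\[
f(v)-\alpha\le f\bigl(\pi(v)-\pi(z)\bigr)\le k(X)\|v-z\|.
\]
Also,
\[
f(v)-\alpha\le p_\alpha(v)-p_\alpha(z)\le(1+\alpha)\|v-z\|\le(2-\sigma)\|v-z\|.
\]
Thus \(f(v)-\alpha\le\kappa\Delta_\cK(v)\) for every \(v\in S_X\).

Let \((x_i),(y_j)\) be \(\varepsilon\)-balanced. Discard the zero vectors and write \(y_j=\nu_jv_j\), with \(\nu_j>0\) and \(v_j\in S_X\). Since \(\sum_j\nu_j\le1\),
\[
\kappa\sum_j\nu_j\Delta_\cK(v_j)\ge f\Bigl(\sum_jy_j\Bigr)-\alpha\ge f\Bigl(\sum_ix_i\Bigr)-\varepsilon-\alpha\ge\sigma-\varepsilon.
\]
Jensen's inequality, with the remaining weight \(1-\sum_j\nu_j\) placed at \(0\), gives
\[
\sum_j\delta_\cK(y_j)\ge\sum_j\nu_j\,\omega(\Delta_\cK(v_j))\ge\omega\left(\frac{\sigma-\varepsilon}{\kappa}\right).
\]
As \(\sum_i\delta_\cC(x_i)\le1/d_\cC\), we obtain \eqref{eq:bound}. The other assertions follow from Theorem~\ref{thm:main}.
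\end{proof}

\begin{remark}
Theorem~\ref{thm:source} follows from Theorem~\ref{thm:regular}, Proposition~\ref{prop:modulus} and Lemma~\ref{lem:sep}(i). By the argument in Remark~\ref{rem:necessary}, no width greater than \(\sigma\) is possible.
\end{remark}

\subsection{Optimality of the Constants}

Rays and half-spaces suffice to test these estimates. Let \(\omega\) be a modulus, and let \(h\in S_{X^*}\) and \(u\in S_X\) satisfy \(h(u)>0\). Define
\[
\cC_u:=\sdw\{u\},\qquad
\cK_{h,\omega}:=\bigl\{y:\ h(y)>0,\ \|y\|\,\omega\bigl(h(y)/\|y\|\bigr)\ge1\bigr\}.
\]
For \(\cK=\cK_{h,\omega}\), we have \(\cone(\cK)=\{h>0\}\cup\{0_X\}\) and \(\Delta_\cK=h_+\), and \(\delta_\cK=\omega\circ h_+\) on \(S_X\). Hence \(\omega\) is a radial modulus of \(\cK\). Moreover, \(d_{\cC_u}=1\), \(d_\cK\ge1/\omega(1)\), large multiples of \(u\) lie in \(\intt\cK\), and
\[
\sigma(\cC_u,\cK)=\dist(u,B_X\cap\ker h)\ge h(u)>0.
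\]
So these pairs satisfy all hypotheses of Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:sharp}
Let \(\omega\) be any modulus.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In every normed space \(X\), and for every \(0<\kappa<k(X)\), some pair \((\cC_u,\cK_{h,\omega})\) satisfies \(\eta_*<\omega(\sigma/\kappa)\). Thus \(k(X)\) is the best constant in \eqref{eq:bound0}.
\item In \(X=\ell_1^2\), for every \(\sigma\in(0,1]\) there is a pair with \(\sigma(\cC_u,\cK_{h,\omega})=\sigma\) for which \eqref{eq:bound} is an equality for all \(\varepsilon\in(0,\sigma)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The families \(x_1=y_1=u\) and Theorem~\ref{thm:main} give \(\eta_*\le\omega(h(u))\). It therefore suffices to find \(u\) and \(h\) with
\begin{equation}\label{eq:goal}
\dist(u,B_X\cap\ker h)>\kappa\,h(u)>0.
\end{equation}
If \(\kappa<1\), any choice with \(h(u)>0\) works. Assume that \(\kappa\ge1\).

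We claim that there are \(u,w\in S_X\) and \(s\ge1\) with
\begin{equation}\label{eq:pair}
\|u-w\|>\kappa\|u-sw\|.
\end{equation}
Suppose not. For \(1\le\|x\|\le\|y\|\), the choice \(u=\pi(x)\), \(w=\pi(y)\), \(s=\|y\|/\|x\|\) gives \(\|\pi(x)-\pi(y)\|\le\kappa\|x-y\|\). The same inequality is trivial for \(x,y\in B_X\). For \(\|x\|<1<\|y\|\), it follows by splitting \([x,y]\) at a point of \(S_X\). Hence \(k(X)\le\kappa\), a contradiction.

Choose \(f,g\in S_{X^*}\) with \(f(u-w)=\|u-w\|\) and \(g(w)=1\), and put \(\alpha:=f(w)\). If \(\alpha\le0\), then \(\|u-sw\|\ge f(u)-s\alpha\ge\|u-w\|\), contrary to \eqref{eq:pair}. Thus \(\alpha>0\). The functional \(f-\alpha g\) vanishes at \(w\), and its value at \(u\) is at least \(f(u)-\alpha=\|u-w\|>0\). Let \(h\) be its positive multiple of norm one.

If \(v\in B_X\cap\ker h\), then \(f(v)=\alpha g(v)\le\alpha\), and so \(\|u-v\|\ge\|u-w\|\). On the other hand,
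\[
0<h(u)=h(u-sw)\le\|u-sw\|<\|u-w\|/\kappa.
\]
This proves \eqref{eq:goal}.

(ii) Set
\[
t:=\frac{\sigma}{2-\sigma}\in(0,1],\qquad h(y):=y_1+ty_2,\qquad u:=(0,1),\qquad w:=\frac{(-t,1)}{1+t}.
\]
Then \(h\in S_{X^*}\) and \(B_X\cap\ker h=[-w,w]\). For \(|s|\le1\),
\[
\|u-sw\|=1+\frac{t|s|-s}{1+t}\ge\frac{2t}{1+t}=\sigma,
\]
with equality at \(s=1\). Hence \(\sigma(\cC_u,\cK_{h,\omega})=\sigma\). The vector \(v:=(1-\varepsilon/\sigma)u+(\varepsilon/\sigma)w\) satisfies
\[
\|v\|=1,\qquad \|u-v\|=\varepsilon,\qquad h(v)=\frac{\sigma-\varepsilon}{2-\sigma}.
\]
The one-element families \((u)\) and \((v)\) give \(\Theta_\varepsilon\le\omega((\sigma-\varepsilon)/(2-\sigma))\). This number does not exceed the right-hand side of \eqref{eq:bound}, so equality holds.
\end{proof}

\noindent For convex sets, the estimate involves only three distances.

\begin{corollary}
Let \(\cC,\cK\) be co-radiant, with \(\cK\) convex, \(d_\cC d_\cK>0\) and \(\clco(\cC)\cap\cone(\cK)\neq\varnothing\). Then
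\[
\eta_*(\cC,\cK)\ge\frac1{k(X)}\,\frac{d_\cC}{d_\cK}\,\sigma(\cC,\cK),
\]
and the factor \(1/k(X)\) is the largest possible in each space \(X\). For \(\dim X\ge3\), the estimate holds for all such pairs with factor \(1\) if and only if \(X\) is an inner product space.
\end{corollary}

\begin{proof}
The estimate is trivial if \(\sigma(\cC,\cK)=0\). Otherwise it follows from Proposition~\ref{prop:convex} and \eqref{eq:bound0}. For \(\omega(t)=t\), the set \(\cK_{h,\omega}=\{h\ge1\}\) is convex and at distance \(1\) from the origin. So Theorem~\ref{thm:sharp}(i) gives optimality. The last assertion follows from \cite{dFK}.
\end{proof}

\section{Separation without the SSP via Renorming}

By Remark~\ref{rem:necessary}, the SSP cannot be avoided as long as the norm is fixed. We now allow equivalent norms. A separator for such a norm \(N\) is defined by \eqref{eq:sep} in the space \((X,N)\). Set
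\[
\beta(\cC):=\dist(0_X,\co S_\cC)
\]
and
\[
\Lambda(\cC,\cK):=\sup\bigl\{\eta>0:\ \exists\,\varepsilon>0\ \ \forall c\in\co\cC,\ \ c+\varepsilon\|c\|B_X\subset\cK(\eta)\bigr\}.
\]
By \eqref{eq:HB}, \(\beta(\cC)>0\) holds exactly when some continuous linear functional dominates the norm on \(\cC\). This condition and the value \(\Lambda(\cC,\cK)\) are unchanged by equivalent renormings.

We first construct a superlinear separating function by the usual Lipschitz envelope formula. Continuous concave cogauges of convex co-radiant sets are studied in \cite{Zaffaroni}. Here we need an additional margin proportional to the norm.

\begin{lemma}\label{lem:envelope}
Let \(Q\) be a convex co-radiant set with \(d_Q>0\). Suppose that, for some \(\varepsilon>0\), one has \(c+\varepsilon\|c\|B_X\subset\cK\) for all \(c\in Q\). Then there are \(L,\gamma>0\) and a superlinear function \(\psi:X\to\R\) such that
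\[
|\psi|\le L\|\cdot\|\ \text{ on }X,\qquad \psi\ge1\ \text{ on }Q,\qquad \psi+\gamma\|\cdot\|\le1\ \text{ on }X\setminus\cK.
\]
\end{lemma}

\begin{proof}
Fix \(c_0\in Q\). Put \(E:=1+1/\varepsilon\), \(L:=E/d_Q\), \(\gamma:=1/(E\|c_0\|)\), and
\[
\psi(x):=\sup\{t-L\|x-tc\|:\ t\ge0,\ c\in Q\}.
\]
Since \(t\le L\|tc\|\), we have \(\psi(x)\le L\|x\|\). The choice \(t=0\) gives \(\psi(x)\ge-L\|x\|\), and \(t=1\) gives \(\psi\ge1\) on \(Q\). The function \(\psi\) is positively homogeneous. It is superadditive because \(t_1c_1+t_2c_2\in(t_1+t_2)Q\) for \(t_1,t_2\ge0\) and \(c_1,c_2\in Q\).

Let \(z\notin\cK\). For each \(c'\in Q\), we have \(\|c'\|\le\|z-c'\|/\varepsilon\). Hence \(\|z\|\le E\|z-c'\|\), that is,
\begin{equation}\label{eq:margin}
\gamma\|z\|\le\|z-c'\|/\|c_0\|.
\end{equation}
Fix \(t\ge0\) and \(c\in Q\), and put \(a:=\|z-tc\|\). If \(t\ge1\), take \(c':=tc\in Q\). Then
\[
t+\gamma\|z\|\le\frac{\|tc\|}{d_Q}+\frac a{d_Q}\le La.
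\]
If \(t<1\), take \(c':=tc+(1-t)c_0\in Q\). Then \eqref{eq:margin} gives
\[
\gamma\|z\|\le\frac{a}{d_Q}+1-t\le La+1-t.
\]
In both cases \(t-La+\gamma\|z\|\le1\). Taking the supremum completes the proof.
\end{proof}

\noindent The next proof incorporates a small multiple of \(\psi\) into the norm.

\begin{theorem}[Separation by renorming]\label{thm:renorming}
Let \(\cC\subset X\) be co-radiant, and put \(\beta:=\beta(\cC)\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\cK\) is co-radiant and \((\cC,\cK)\) has a separator of scale \(\eta\) for some equivalent norm, then \(d_\cC\beta>0\) and \(\eta\le\Lambda(\cC,\cK)\).
\item Suppose that \(d_\cC\beta>0\), \(\cK\) is co-radiant, and \(0<\eta<\Lambda(\cC,\cK)\). For every \(D>1/\beta\), there is a norm \(N\) with \(\|\cdot\|\le N\le D\|\cdot\|\) for which \((\cC,\cK)\) has a separator of scale \(\eta\).
\item Suppose that \(d_\cC\beta>0\) and that \(\cl\cone(\co\cC)\) has empty interior. For every \(1\le D<1/\beta\), there is an open convex co-radiant set \(\cK\), with \(d_\cK>0\) and \(\Lambda(\cC,\cK)\ge1\), such that \((\cC,\cK)\) has no separator for any norm \(N\) with \(\|\cdot\|\le N\le D\|\cdot\|\).
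\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \((f,\alpha_1,\alpha_2,\lambda)\) be a separator of scale \(\eta\) for an equivalent norm \(N\). Then \(f-\alpha_2N\ge\lambda\) on \(\co\cC\), which gives \(d_\cC\beta>0\). If \(c\in\co\cC\) and \(N(y-c)\le(\alpha_2-\alpha_1)N(c)/2\), then
\[
f(y)-\alpha_1N(y)\ge\lambda+(\alpha_2-\alpha_1)N(c)-(1+\alpha_1)N(y-c)>\lambda.
\]
Hence \(y/\eta\in\cK\). As the norms are equivalent, \(\eta\le\Lambda(\cC,\cK)\).

For the remaining parts, put \(Q:=\co\cC\). By \eqref{eq:HB}, there is \(g\in S_{X^*}\) with \(g\ge\beta\|\cdot\|\) on \(\cC\), and hence on \(Q\). Also \(g\ge\beta d_\cC\) on \(Q\). Thus \(Q\) is a convex co-radiant set with \(d_Q>0\).

(ii) Apply Lemma~\ref{lem:envelope} to \(Q\) and \(\cK(\eta)\), obtaining \(\psi\), \(L\) and \(\gamma\). Choose \(b\in(1/D,\beta)\), and then \(s>0\) so small that
\[
sL\le b,\qquad s\le(\beta-b)d_\cC,\qquad 1+sL\le Db.
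\]
The function \(q:=g-s\psi\) is sublinear, and \(q\le(1+sL)\|\cdot\|\). Therefore
\[
N(x):=\max\{q(x)/b,\ q(-x)/b,\ \|x\|\}
\]
is a norm with \(\|\cdot\|\le N\le D\|\cdot\|\).

For \(c\in\cC\), we have \(q(c)\le g(c)-s\) and
\[
q(-c)\le sL\|c\|\le b\|c\|\le g(c)-(\beta-b)\|c\|\le g(c)-s.
\]
Hence \(g-bN\ge s\) on \(\cC\). Put \(\theta:=\min\{b,s\gamma/D\}\). For \(z\notin\cK(\eta)\),
\[
g(z)-bN(z)\le s\psi(z)\le s-s\gamma\|z\|\le s-\theta N(z).
\]
By homogeneity, \(g-(b-\theta)N\le s/\eta\) on \(X\setminus\cK\).

Let \(M\) be the norm of \(g\) in the dual of \((X,N)\). Since \(g>bN\) on \(\cC\), we have \(M>b\). Thus
\[
\Bigl(\frac gM,\ \frac{b-\theta}M,\ \frac bM,\ \frac sM\Bigr)
\]
is a separator of scale \(\eta\) for \(N\).

(iii) Put \(P:=\cl\cone(Q)\). Since \(\beta<1/D\), there is a convex combination \(x=\sum_i\mu_iu_i\) of points of \(S_\cC\) with \(\|x\|<1/D\). The closed sets \(P-x\) and \(x-P\) are nowhere dense, and so is their union. Choose \(w\) outside this union with \(\|x\|+\|w\|<1/D\). Then \(x\pm w\notin P\).

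For \(0<\varepsilon<1\), define
\[
\cK:=\bigcup_{c\in Q}\bigl(c+\varepsilon g(c)B_X^\circ\bigr).
\]
This set is open, and \(d_\cK\ge(1-\varepsilon)d_Q\). It is convex and co-radiant, because \(g\) is linear and positive on \(Q\). It contains \(c+(\varepsilon\beta/2)\|c\|B_X\) for each \(c\in Q\), so \(\Lambda(\cC,\cK)\ge1\). Every \(y\in\cK\), and hence every \(y\in\cone(\cK)\), satisfies
\[
\dist(y,P)\le\frac{\varepsilon}{1-\varepsilon}\|y\|.
\]
We can therefore fix \(\varepsilon\) so small that \(x\pm w\notin\cone(\cK)\).

Suppose that \((f,\alpha_1,\alpha_2,\lambda)\) is a separator for a norm \(N\) with \(\|\cdot\|\le N\le D\|\cdot\|\). By \eqref{eq:hom},
\(f(x\pm w)\le\alpha_1N(x\pm w)\le\alpha_1\),
and so \(f(x)\le\alpha_1\). But \eqref{eq:hom} also gives
\(f(x)\ge\alpha_2\sum_i\mu_iN(u_i)\ge\alpha_2\),
a contradiction.
\end{proof}

Thus, when \(d_\cC\beta(\cC)>0\), the supremum of the optimal scales over all equivalent norms equals \(\Lambda(\cC,\cK)\). If \(\beta(\cC)=1\), as happens for co-radiant subsets of the positive cone of \(L_1\), norms arbitrarily close to the given one suffice.

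\noindent The following example computes both optimal scales for dilations of the Pareto cone.

\begin{example}
Let \(X=\R^n\) be Euclidean, with \(n\ge2\), and let \(g(y):=\sum_iy_i\) and \(t>0\). Set
\[
\cC:=\{y\in\Rp^n:g(y)\ge1\},\qquad
\cK:=\{y:\ g(y)\ge1,\ y_i>-t\,g(y)\ \forall i\}.
\]
With \(r:=\sqrt{t^2+(1+t)^2/(n-1)}\), one has
\[
\eta_*(\cC,\cK)=\frac{(r-1)_+}{r-1/\sqrt n},\qquad \Lambda(\cC,\cK)=1,\qquad\beta(\cC)=\frac1{\sqrt n}.
\]
Hence the Euclidean norm admits a separator exactly when \(t>1-2/n\). For every \(t>0\) and \(D>\sqrt n\), each scale below \(1\) is attained for some norm \(N\) with \(\|\cdot\|\le N\le D\|\cdot\|\).
\end{example}

\begin{proof}
Let \(\mu\) be the asserted value of \(\eta_*\), let \((e_i)\) be the canonical basis, and put \(e:=\frac1n\sum_ie_i\). Let \(w_i\) have \(i\)-th coordinate \(-t\) and all other coordinates \((1+t)/(n-1)\). Then
\[
\|w_i\|=r>1/\sqrt n=\|e\|,\qquad \delta_\cK(w_i)=0,\qquad \delta_\cK(e)=1,\qquad \frac1n\sum_iw_i=e.
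\]
Consider the family \((e_i/n)\), and the family formed by \(\mu e\) and the vectors \((1-\mu)w_i/n\). Both have sum \(e\). Their total lengths are \(1\) and \(\min\{r,1\}\), and their quotient is \(\mu\). By Theorem~\ref{thm:main}, \(\eta_*\le\mu\).

Assume that \(r>1\), which is equivalent to \(t>1-2/n\), and take \(a\in(1/r,1)\). On \(\cC\), we have \(\|\cdot\|\le g\), so \(g-a\|\cdot\|\ge1-a\). We claim that
\[
g(z)-\|z\|/r\le1-1/(r\sqrt n)\qquad\forall z\notin\cK.
\]
This is clear if \(g(z)\le0\). If \(g(z)>0\) and \(z_i\le-tg(z)\) for some \(i\), the Cauchy--Schwarz inequality in the other coordinates gives \(\|z\|\ge rg(z)\). In the remaining case, \(0<g(z)<1\) and \(\|z\|\ge g(z)/\sqrt n\). This proves the claim. Dividing by \(\sqrt n\), we obtain a separator of scale \((1-a)/(1-1/(r\sqrt n))\), which tends to \(\mu\) as \(a\downarrow1/r\).

If \(c\in\cC\) and \(\|y-c\|\le\varepsilon\|c\|\), then \(g(y)\ge(1-\varepsilon\sqrt n)g(c)\) and \(y_i\ge-\varepsilon g(c)\). Given \(\eta<1\), these inequalities imply \(y\in\cK(\eta)\) when \(\varepsilon\) is small. Since \(\delta_\cK(e)=1\), we get \(\Lambda=1\). Finally, \(g\ge1\) on \(S_\cC\) and \(e\in\co S_\cC\), so \(\beta(\cC)=1/\sqrt n\).
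\end{proof}

\section{From Exact Separation to Error Bounds}

The error bounds of \cite[Section~7]{GM26} depend only on the separating inequalities. They therefore extend to all the pairs and scales found above. Optimizing the direction in the argument given there also halves the metric constant.

\begin{corollary}
Let \((f,\alpha_1,\alpha_2,\lambda)\) be a separator of scale \(\eta\) for \((\cC,\cK)\), and let \(\alpha\in[\alpha_1,\alpha_2]\). Put \(G_\alpha:=(\lambda-p_\alpha)_+\) and \(F_\alpha:=\{G_\alpha=0\}\). Then \(\cC\subset F_\alpha\) and, for every \(y\in X\),
\[
\bigl(\eta-\delta_\cK(y)\bigr)_+\le\frac\eta\lambda\,G_\alpha(y),\qquad
\dist(y,F_\alpha)\le\frac{G_\alpha(y)}{1-\alpha}.
\]
The second inequality is an equality at \(y=0_X\).
\end{corollary}

\begin{proof}
The inclusion and the first inequality follow from \eqref{eq:hom}. If \(u\in S_X\) and \(f(u)>\alpha\), superlinearity of \(p_\alpha\) gives
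\[
y+\frac{G_\alpha(y)}{f(u)-\alpha}\,u\in F_\alpha.
\]
Letting \(f(u)\to1\) proves the second inequality. Since \(p_\alpha\le(1-\alpha)\|\cdot\|\), every point of \(F_\alpha\) has norm at least \(\lambda/(1-\alpha)=G_\alpha(0_X)/(1-\alpha)\).
\end{proof}

\section{Conclusions and Future Research}

The radial quotient determines whether two co-radiant sets admit a Bishop--Phelps type separation, and at which widths and scales. For regular sets it yields an explicit estimate whose best constant is \(k(X)\). When the norm may be changed, the optimal scale is \(\Lambda(\cC,\cK)\), and any distortion greater than \(1/\beta(\cC)\) is sufficient.

Theorem~\ref{thm:renorming}(iii) identifies the worst-case distortion for each \(\cC\) whose closed convex conical hull is not solid. We have not determined the corresponding value for each solid cone, nor the least distortion needed for an individual pair.

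\end{document}
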